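# ON ESTIMATING THE SQUARED L₂-NORM OF A FUNCTION FROM PAIRWISE OR THREE-WISE INDEPENDENT RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared $L_2$-norm of the intensity of a Poisson random field on $[0,1]^p$ is estimated from $n$ copies which are only known to be pairwise, or three-wise, independent. Over a Hölder ball of smoothness $s$ the minimax rate in probability is shown to be $n^{-1/\gamma}$, where $\gamma=\max\{2,1+p/(2s)\}$. For $s<p/2$ this is slower, by a power of $n$, than the rate available under four-wise independence. A positive non-increasing sequence $\varepsilon_n$ is an attainable almost sure rate over the ball if and only if $\sum n^{-2}\varepsilon_n^{-\gamma}<\infty$. Under a decay condition on the Fourier transform of the kernel, Różański's estimator with bandwidths $n^{-\beta}$, $\beta>0$, is strongly consistent for all continuous intensities and all such sequences of copies if and only if $\beta p<1$. The same results are proved for a function disturbed by a Wiener random field.

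*Mathematics Subject Classification*: 62G05, 62M09, 60F15.

*Key words and phrases*: Poisson random field, Wiener random field, quadratic functional, limited independence, minimax lower bound, strong consistency.

**Introduction.** Estimation of $\int f^2$ from independent observations is well understood. For smoothness $s$ in dimension $p$ the classical rate is $n^{-1/2}+n^{-4s/(4s+p)}$; see Bickel and Ritov (1988), Donoho and Nussbaum (1990), Laurent (1996) and Giné and Nickl (2008). Różański (1995) proved strong consistency of a recursive kernel estimator for Poisson and Wiener fields, with bandwidths $n^{-\beta}$, $\beta p<1$. His argument rests on orthogonality of quadratic terms, so it needs only that every four copies be independent. For the strong law of large numbers pairwise independence is enough (Etemadi (1981)), although it is not enough for the central limit theorem (Janson (1988)). One may therefore ask how far the number four can be lowered, and at what cost.

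We show that for sufficiently regular kernels Różański's theorems remain true under pairwise independence, and that his condition $\beta p<1$ then becomes necessary. Our main results are lower bounds for arbitrary estimators. They show that over Hölder balls three-wise independence gives the same rates as pairwise independence, both in probability and almost surely. In particular, the rate $n^{-1/2}$ requires $s\ge p/2$ instead of $s\ge p/4$, and the plug-in estimator is rate optimal. We know of no earlier lower bound for this functional that exploits limited independence. Balakrishnan, Kennedy and Wasserman (2023) also found that higher-order corrections cannot help, but for independent data and in the absence of smoothness assumptions.

Our main tool, Lemma 1.1, places a mixture of product measures inside an exactly three-wise independent law, under a condition on an operator norm. The closest results known to us concern the discrete cube and use the size or the sum of squares of low-order Fourier coefficients (Alon, Goldreich and Mansour (2003), O'Donnell and Zhao (2018)). The final correction in our proof follows the former paper. We also borrow the sine transform of Krivine (1979) and the selection of one point from each pair used in thinning (Dwivedi and Mackey (2024)). Accumulating errors over scales to obtain a single bad parameter is an idea found in Antos and Lugosi (1998) and Duchi and Haque (2024).

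## 1. Rates of estimation of the squared L₂-norm of the intensity of a Poisson random field

DEFINITION 1.1. Let $I=[0,1]^p$ and let $P_f$ be the law of the Poisson random measure $X$ on $I$ with intensity $f$. Fields $X_1,X_2,\ldots$ are *$r$-wise independent copies* of $X$ if each has law $P_f$ and every $r$ of them are independent. Nothing else is assumed about their joint law.

DEFINITION 1.2. Let $s,L>0$ and let $\ell$ be the largest integer smaller than $s$. Denote by $|f|_s$ the maximum of the supremum norms of the partial derivatives of $f$ of orders $0,\ldots,\ell$ and of the $(s-\ell)$-Hölder seminorms of those of order $\ell$. Put
$$H=\{f\ge0:\ |f|_s\le L\},\qquad \gamma=\max\{2,\,1+p/(2s)\}.$$

An estimator is any measurable function of the observed copies. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(I)$. In this section positive constants $c,C$ depend only on $s,L,p$ and their subscripts.

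We use three properties of the model. With $X(g)=\int g\,dX$ and $M(du)=X(du)-f(u)\,du$,
$$EM(g)=0,\qquad E|M(g)|^2\le C\|g\|^2. \tag{1.1}$$
If $L/4\le f\le L$ and $\|g\|_\infty,\|g'\|_\infty\le L/8$, then the likelihood ratios
$$\Lambda_g=dP_{f+g}/dP_f=\exp\Big(X(\log(1+g/f))-\int g\Big)$$
satisfy
$$E_f\Lambda_g\Lambda_{g'}=\exp\int gg'/f, \tag{1.2}$$
$$(E_f|\Lambda_g-1|^q)^{1/q}\le C_q\|g\|_\infty\qquad(q\ge1). \tag{1.3}$$
The last bound holds because $|\log\Lambda_g|\le C\|g\|_\infty(1+X(I))$ and $X(I)$ has all exponential moments.

We also need the following known facts.

**(A)** The entrywise product of matrices satisfies $\|A\circ B\|_{op}\le\|A\|_{op}\|B\|_{op}$, since it is a submatrix of $A\otimes B$.

**(B)** If $G,G'$ are standard, jointly Gaussian and have correlation $t$, then $E\operatorname{sgn}G\operatorname{sgn}G'=(2/\pi)\arcsin t$.

**(C)** If $Y$ is a sum of independent positive semidefinite random matrices of norm at most 1, then $E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)EY}$ (Tropp (2012), Lemmas 3.4 and 5.8).

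LEMMA 1.1. *Let $P$ be a probability measure, $n\ge3$ and $\eta=(200\log n)^{-1/2}$. Let $\Theta$ be a finite set with weights $\pi_\theta\ge0$, $\sum\pi_\theta\le1/8$. For $k\le n$ let $h_{k\theta}$ be measurable functions with $\int h_{k\theta}\,dP=0$ and $|h_{k\theta}|\le\eta$. Suppose that the matrix*
$$\Gamma_{\theta\theta'}=\sqrt{\pi_\theta\pi_{\theta'}}\sum_{k=1}^n\int h_{k\theta}h_{k\theta'}\,dP$$
*satisfies $\|\Gamma\|_{op}\le1/100$. Then there is a probability measure $Q$ on the $n$-fold product space, with all three-dimensional marginals equal to $P^3$, such that*
$$Q\ge\sum_\theta\pi_\theta\bigotimes_{k=1}^n(1+h_{k\theta})P.$$

Proof. Put $\Phi_k(x)=(\sqrt{\pi_\theta}\,h_{k\theta}(x))_{\theta\in\Theta}$ and
$$R^\pm=\sum_\theta\pi_\theta\bigotimes_k(1\pm h_{k\theta})P.$$
Let $J$ be a set of three indices, and let $\sum_J$ denote summation over the three pairs $\{k,l\}\subset J$. In $R^++R^-$ the terms of odd order cancel, so its $J$-marginal has $P^3$-density
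$$2\sum_\theta\pi_\theta+2\sum\nolimits_J\Phi_k(x_k)\cdot\Phi_l(x_l). \tag{1.4}$$
We construct a measure which cancels the second term.

Take independent $U_k^+,U_k^-$, $k\le n$, with law $P$, and put $v_k=\Phi_k(U_k^+)-\Phi_k(U_k^-)$. Then $|v_k|^2\le\eta^2/2$ and $E\sum v_kv_k^T=2\Gamma$. Let
$$\Omega_0=\Big\{\Big\|\sum_kv_kv_k^T\Big\|_{op}\le1/8\Big\}.$$
Define $A_{kl}=-4\,\mathbf 1_{\Omega_0}\,v_k\cdot v_l$ for $k\ne l$, and $A_{kk}=0$. On $\Omega_0$ both the Gram matrix of the $v_k$ and its diagonal are positive semidefinite with norm at most $1/8$. Hence $\|A\|_{op}\le1/2$.

By (A), the matrix $[\sin(\pi A_{kl}/2)]$ has norm at most $\sinh(\pi/4)<1$. Adding the identity to it gives a correlation matrix. Given the $U$'s, let $\sigma_1,\ldots,\sigma_n$ be the signs of a centred Gaussian vector with this covariance. By (B) and symmetry, $(\sigma_k)_{k\in J}$ takes the value $(e_k)\in\{-1,1\}^J$ with conditional probability
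$$\tfrac18\Big(1+\sum\nolimits_Je_ke_lA_{kl}\Big).$$

Let $R^0$ be the law of $(U_k^{\sigma_k})_{k\le n}$. Interchanging $U_k^+$ and $U_k^-$ preserves the law of the $U$'s and the event $\Omega_0$, and changes the sign of $v_k$. So the eight values of $(e_k)$ contribute equally to the $J$-marginal of $R^0$, whose density is
$$1-4\sum\nolimits_JE[\mathbf 1_{\Omega_0}\,v_k\cdot v_l\mid U_J^+=x_J]. \tag{1.5}$$
Without the indicator, the conditional expectation would equal $\Phi_k(x_k)\cdot\Phi_l(x_l)$.

To bound the effect of the indicator, let $Y=\eta^{-2}\sum_{k\notin J}v_kv_k^T$, which is independent of $U_J^+$. We have $\operatorname{tr}EY\le n$ and $\|EY\|_{op}\le4\log n$. Fact (C) and the inequality $e^x-1\le xe^x$ give
$$E\operatorname{tr}(e^Y-\mathrm{Id})\le 2n\,e^{8\log n}=2n^9.$$
Outside $\Omega_0$ we have $\|Y\|_{op}\ge\eta^{-2}/8-3/2\ge20\log n$. By Markov's inequality, the conditional probability of $\Omega_0^c$ given $U_J^+$ is at most $4n^{-11}$.

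The measure $\mu=R^++R^-+R^0/2$ has total mass $\alpha\le3/4$. For $|J|\le3$ write its $J$-marginal density as $\alpha+d_J$. By (1.4) and (1.5), $|d_J|\le4n^{-11}$ when $|J|=3$. The same bound follows for smaller sets by integration. Put
$$d=\sum_{1\le|J|\le3}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}d_{J'}.$$
Each inner sum integrates to zero in each of its variables. By Möbius inversion, integrating $d$ over the variables outside $J$ therefore gives $d_J$. Moreover $|d|\le8n^3\cdot4n^{-11}\le1/4$. Thus $(1-\alpha-d)P^n$ is a non-negative measure, and $Q=\mu+(1-\alpha-d)P^n$ has the required properties. ∎

LEMMA 1.2. *For each $\rho>0$ there is $\Delta_0>0$ with the following property. If $L/4\le f\le L$ and $0<\Delta\le\Delta_0$, then there is a finite non-empty set $\mathcal G=\mathcal G(f,\rho,\Delta)$ of functions $g$ such that*
$$|g|_s\le\rho,\qquad\|g\|_\infty\le C\sqrt\Delta\le L/8,\qquad\|f+g\|^2\ge\|f\|^2+\Delta,$$
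*and the matrix $|\mathcal G|^{-1}[E_f(\Lambda_g-1)(\Lambda_{g'}-1)]_{g,g'\in\mathcal G}$ has operator norm at most $C_\rho\Delta^\gamma$.*

Proof. If $s\ge p/2$, take the single function $g\equiv2\Delta/L$ and use (1.2).

Let $s<p/2$. Fix a smooth $\psi$ supported in the interior of $I$, with $\|\psi\|=1$. For an integer $\nu\ge1$ consider the $D=\nu^p$ functions $\psi_i(u)=\psi(\nu u-i)$, $i\in\{0,\ldots,\nu-1\}^p$, which have disjoint supports. Put
$$g_\theta=\sqrt\Delta\sum_i\theta_i\psi_i,\qquad\theta\in\{-1,1\}^D.$$
Then $\|g_\theta\|^2=\Delta$, $\|g_\theta\|_\infty\le C\sqrt\Delta$ and $|g_\theta|_s\le C\sqrt\Delta\,\nu^s$. Take the largest $\nu$ for which the last bound does not exceed $\rho$. For small $\Delta$ it exists, and $D\ge c_\rho\Delta^{-p/(2s)}$.

By (1.2), the matrix of the full family is
$$2^{-D}\Big[\exp\Big(\sum_it_i\theta_i\theta_i'\Big)-1\Big],\qquad0\le t_i\le C\Delta/D.$$
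Its eigenvectors are the functions $\prod_{i\in S}\theta_i$. The eigenvalue is $\prod_i\cosh t_i-1$ for $S=\emptyset$, and $\prod_i\cosh t_i\prod_{i\in S}\tanh t_i$ otherwise. Since $\prod_i\cosh t_i\le\exp(C\Delta^2/D)$, all eigenvalues are at most $C\Delta/D\le C_\rho\Delta^\gamma$.

Let $\mathcal G$ consist of those $g_\theta$ for which $\langle f,g_\theta\rangle\ge0$. This keeps at least half of the family, so the norm of the normalized matrix at most doubles. ∎

The next lemma says that three-wise independent copies with intensity $f$ can imitate independent copies with intensity $f+g$ up to a random time $2^j$.

LEMMA 1.3. *For $\rho,\kappa>0$ there are $c_\rho>0$ and $n_*(\rho,\kappa)$ with the following property. Let $n\ge n_*$ and $L/4\le f\le L$. Let $\mathcal J$ be a non-empty set of positive integers $j$ with $2^j\le n$, and let $0<\Delta_j\le n^{-\kappa}$ for $j\in\mathcal J$. Put*
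$$a_j=2^{-j}\Delta_j^{-\gamma},\qquad w=\min\Big\{\frac18,\ c_\rho\sum_{j\in\mathcal J}a_j\Big\}.$$
*Draw $j$ with probability proportional to $a_j$, and then $g$ uniformly from $\mathcal G_j=\mathcal G(f,\rho,\Delta_j)$. Write $\operatorname{Av}$ for the expectation over $(j,g)$, and put $P_{j,g}=P_{f+g}^{2^j}\otimes P_f^{n-2^j}$. Then there is a joint law $Q$ of $n$ three-wise independent copies with intensity $f$ such that, for every event $F$,*
$$Q(F)\ge w\,(\operatorname{Av}P_{j,g}(F)-1/n). \tag{1.6}$$

Proof. With $\eta$ as in Lemma 1.1, let $h_g$ be $(\Lambda_g-1)\mathbf 1\{|\Lambda_g-1|\le\eta/2\}$ minus its $P_f$-mean. Then $|h_g|\le\eta$. By (1.3) with a fixed $q>2+8/\kappa$, for large $n$,
$$E_f(\Lambda_g-1-h_g)^2\le(2/\eta)^{q-2}(C_qn^{-\kappa/2})^q\le n^{-4}. \tag{1.7}$$

We apply Lemma 1.1 with $\theta=(j,g)$, $h_{k\theta}=h_g\mathbf 1\{k\le2^j\}$ and $\pi_\theta=w_j/|\mathcal G_j|$, where $w_j=wa_j/\sum_ia_i\le c_\rho a_j$. Define $V_j:\mathbb R^{\mathcal G_j}\to L_2(P_f)$ by
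$$V_jx=(w_j/|\mathcal G_j|)^{1/2}\sum_gx_gh_g.$$
Lemma 1.2 and (1.7) give
$$\|V_j\|_{op}^2\le2w_j(C_\rho\Delta_j^\gamma+n^{-4})\le2(c_\rho C_\rho+n^{-3})\,2^{-j}.$$
The $(j,j')$ block of $\Gamma$ equals $2^{\min(j,j')}V_j^*V_{j'}$. Its norm is therefore at most $2(c_\rho C_\rho+n^{-3})2^{-|j-j'|/2}$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, we obtain
$$\|\Gamma\|_{op}\le12(c_\rho C_\rho+n^{-3})\le1/100$$
for small $c_\rho$ and large $n$.

Finally, by (1.7) each factor $(1+h_g)P_f$ is within $n^{-2}$ of $P_{f+g}$ in total variation. The product measure indexed by $(j,g)$ is thus within $1/n$ of $P_{j,g}$, and (1.6) follows. ∎

Let
$$\mathcal R_r(n,\varepsilon)=\inf_T\ \sup\ P\big(\big|T(X_1,\ldots,X_n)-\|f\|^2\big|>\varepsilon\big),$$
where the supremum is over $f\in H$ and over all joint laws of $r$-wise independent copies.

THEOREM 1.1. *For every $\kappa>0$, all sufficiently large $n$ and all $0<\varepsilon\le n^{-\kappa}$,*
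$$c\min\Big\{1,\frac1{n\varepsilon^\gamma}\Big\}\le\mathcal R_3(n,\varepsilon)\le\mathcal R_2(n,\varepsilon)\le\frac C{n\varepsilon^\gamma}.$$
*The upper bound holds for all $n$ and all $0<\varepsilon\le1$.*

Proof. We begin with the upper bound. Divide $I$ into $\nu^p$ equal cubes, and let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree at most $\ell$. By Taylor's formula, $\|f-\Pi f\|^2\le C\nu^{-2s}$. Choose the least $\nu$ for which this bound is at most $\varepsilon/3$. The range of $\Pi$ then has an orthonormal basis $\varphi_1,\ldots,\varphi_D$ with $D\le C\varepsilon^{-p/(2s)}$.

Let $\bar X$ and $\bar M$ be the averages of the $X_k$ and $M_k$, and put $T=\sum_i\bar X(\varphi_i)^2$. Then
$$T-\|f\|^2=2\bar M(\Pi f)+\sum_i\bar M(\varphi_i)^2-\|f-\Pi f\|^2.$$
Pairwise independence and (1.1) give $E\bar M(g)^2\le C\|g\|^2/n$. By the inequalities of Chebyshev and Markov, the error exceeds $\varepsilon$ with probability at most
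$$\frac C{n\varepsilon^2}+\frac{CD}{n\varepsilon}\le\frac C{n\varepsilon^\gamma}.$$

For the lower bound choose $j$ with $n\le2^j<2n$. Apply Lemma 1.3 to $2^j$ copies, with $\kappa/2$ in place of $\kappa$ and with $f\equiv L/2$, $\rho=L/4$, $\mathcal J=\{j\}$, $\Delta_j=3\varepsilon$. Then $w\ge c\min\{1,1/(n\varepsilon^\gamma)\}$.

Given an estimator $T$, let $F=\{T>\|f\|^2+\varepsilon\}$. If $\operatorname{Av}P_{j,g}(F)\le1/2$, then for independent copies with some intensity $f+g\in H$ the error exceeds $\varepsilon$ with probability at least $1/2$. Otherwise (1.6) gives $Q(F)\ge w/4$, and under $Q$ the intensity is $f$. ∎

THEOREM 1.2. *Let $(\varepsilon_n)$ be positive and non-increasing.*

(i) *If $\sum n^{-2}\varepsilon_n^{-\gamma}<\infty$, then there are estimators $T_n=T_n(X_1,\ldots,X_n)$ such that $T_n-\|f\|^2=o(\varepsilon_n)$ almost surely, for every $f\in H$ and every sequence of pairwise independent copies.*

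(ii) *If $\sum n^{-2}\varepsilon_n^{-\gamma}=\infty$, then for any estimators $T_n$ there are a function $f\in H$ and an infinite sequence of three-wise independent copies with intensity $f$ such that*
$$\limsup_{n\to\infty}\big|T_n-\|f\|^2\big|/\varepsilon_n=\infty\quad\text{almost surely}.$$

Proof. By monotonicity, the series converges if and only if $\sum_j2^{-j}\varepsilon_{2^j}^{-\gamma}$ does.

(i) Choose $0<\Delta_j\le1$ with $\Delta_j=o(\varepsilon_{2^{j+1}})$ and $\sum2^{-j}\Delta_j^{-\gamma}<\infty$. For $2^j\le n<2^{j+1}$ use the estimator of Theorem 1.1 with accuracy $\Delta_j$, based on the first $2^j$ copies. The Borel–Cantelli lemma gives the assertion.

(ii) *Choice of scales.* Choose $\Delta_j$ with $\Delta_j/\varepsilon_{2^j}\to\infty$ such that the numbers $a_j=2^{-j}\Delta_j^{-\gamma}$ have infinite sum. Increasing $\Delta_j$ where necessary, we may assume $a_j\le1$. Discard the indices with $a_j<2^{-j/2}$. The sum remains infinite, and now
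$$2^{-j/\gamma}\le\Delta_j\le2^{-j/(2\gamma)}.$$

Fix an integer $\tau\ge8\gamma$ and group the remaining $j$ according to the intervals $[\tau^i,\tau^{i+1})$. The sum is infinite either over the even $i$ or over the odd $i$. Let $\mathcal J_1,\mathcal J_2,\ldots$ be the non-empty groups of that parity, with indices $i_1<i_2<\cdots$. Put $n_0=0$, $n_m=2^{\tau^{i_m+1}}$ and $\kappa=1/(2\gamma\tau)$. For $j\in\mathcal J_m$ we have
$$n_{m-1}<2^j<n_m,\qquad n_m^{-1/2}\le\Delta_j\le n_m^{-\kappa},\qquad n_m^{-\kappa}\le n_{m-1}^{-4}\quad(m\ge2). \tag{1.8}$$

*Construction.* We build a random intensity and the copies in stages, starting with $f_0\equiv L/2$. Before stage $m$ we hold a function $f_{m-1}$ and $n_{m-1}$ copies. Let $\rho_m=2^{-u}L/8$, where $u$ is the number of earlier stages at which the function changed.

If $n_m\ge n_*(\rho_m,\kappa)$, let $w_m$ and $Q_m$ be given by Lemma 1.3 for $n_m,f_{m-1},\rho_m,\mathcal J_m$. Otherwise put $w_m=0$ and $Q_m=P_{f_{m-1}}^{n_m}$. Using fresh randomness, do one of the following.

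(a) With probability $1-w_m$, put $f_m=f_{m-1}$ and append the last $n_m-n_{m-1}$ coordinates of a sample from $Q_m$.

(b) With probability $w_m$, draw $(j,g)$ as in Lemma 1.3, put $f_m=f_{m-1}+g$, and append $n_m-n_{m-1}$ independent copies with law $P_{f_m}$. Then revise each old copy $x$ independently: keep it with probability $\min\{1,\Lambda_g(x)\}$, and otherwise redraw it from the normalized measure $(\Lambda_g-1)_+P_{f_{m-1}}$.

The revision transforms $P_{f_{m-1}}$ into $P_{f_m}$ and preserves three-wise independence. Each $f_m$ has finitely many possible values, and the evolution of $(f_m)$ does not depend on the copies. By induction, conditionally on the whole sequence $(f_m)$, the copies held after stage $m$ are three-wise independent with law $P_{f_m}$.

The Hölder norms of the increments sum to at most $L/4$. Hence $L/4\le f_m\le L$ throughout, and $f_m$ converges to some $f\in H$. By (1.8), $\|f_m-f_{m-1}\|_\infty\le Cn_{m-1}^{-2}$ for $m\ge2$. By (1.3), stage $m$ alters some old copy with probability at most $C/n_{m-1}$, also conditionally on $(f_m)$. So almost surely only finitely many stages alter an old copy, and a final sequence $X_1,X_2,\ldots$ is defined. Since $P_{f_m}\to P_f$ in total variation, this sequence consists, given $(f_m)$, of three-wise independent copies with intensity $f$.

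*Errors.* Let $F_m$ be the event that
$$\big|T_{2^j}-\|f_m\|^2\big|\ge\Delta_j/2\quad\text{for some }j\in\mathcal J_m,$$
where the estimators are computed from the copies held before stage $m$ and those appended at stage $m$. Condition on everything preceding this stage, and suppose $w_m>0$. Regard the estimators as functions of the new coordinates only, and put
$$z=\operatorname{Av}P_{j,g}\big(T_{2^j}\ge\|f_{m-1}\|^2+\Delta_j/2\big).$$
In case (a), $F_m$ has probability at least $w_m(z-1/n_m)$, by (1.6). In case (b) it has probability at least $1-z$, because $\|f_m\|^2\ge\|f_{m-1}\|^2+\Delta_j$ and $T_{2^j}$ uses only the first $2^j$ coordinates. Thus
$$P(F_m\mid\text{past})\ge(1-w_m)w_m(z-1/n_m)+w_m(1-z)\ge w_m/2.$$

Lévy's form of the Borel–Cantelli lemma states that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. On the event $\sum w_m<\infty$, case (b) therefore occurs finitely often. Then $\rho_m$ is eventually equal to some $\rho$, and eventually $w_m=\min\{1/8,c_\rho\sum_{\mathcal J_m}a_j\}$. These numbers are not summable, a contradiction. Hence, almost surely, $\sum w_m=\infty$ and infinitely many $F_m$ occur.

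For large $m$ the estimators in $F_m$ coincide with those computed from the final sequence. Also, by (1.8),
$$\big|\|f\|^2-\|f_m\|^2\big|\le Cn_m^{-2}=o\big(\min_{j\in\mathcal J_m}\Delta_j\big).$$
So almost surely $|T_{2^j}-\|f\|^2|\ge\Delta_j/3$ for infinitely many $j$. By Fubini's theorem we can fix a realization of $(f_m)$ for which this holds with conditional probability one. Since $\Delta_j/\varepsilon_{2^j}\to\infty$, the proof is complete. ∎

Remark 1.1. By Theorem 1.2, the almost sure rate $(n^{-1}\log^a n)^{1/\gamma}$ is attainable if and only if $a>1$.

Remark 1.2. The lower bounds do not extend to four-wise independence when $s<p/2$. The mean squared error of the usual statistic
$$\frac1{n(n-1)}\sum_{k\ne l}\sum_iX_k(\varphi_i)X_l(\varphi_i)$$
depends only on four-dimensional marginals. It is therefore $O(n^{-1}+Dn^{-2}+D^{-4s/p})$, as for independent copies, which gives the classical rate. The difference can be seen in Lemma 1.2. The classical mixture argument needs $n\Delta/\sqrt D$ to be small, whereas Lemma 1.1 needs only the operator norm, of order $n\Delta/D$, to be small.

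## 2. Strong consistency of the recursive kernel estimator for a Poisson random field

DEFINITION 2.1. A continuous probability density $K$ supported in $[-1,1]^p$ is a *regular kernel* if its Fourier transform $\widehat K(t)=\int K(x)e^{-2\pi it\cdot x}dx$ is such that
$$K^*(t)=\sup_{v\ge1}|\widehat K(vt)|$$
is integrable over $\mathbb R^p$.

Products of triangular or Epanechnikov kernels are regular, as are all kernels in $C^{p+1}(\mathbb R^p)$. Let $b_k=k^{-\beta}$ with $\beta>0$. The estimator of Różański (1995) is
$$\delta_n=\frac1{n-1}\sum_{j=2}^n\frac1{j-1}\sum_{k=1}^{j-1}B_k(X_k,X_j),\qquad B_k(\mu,\mu')=\frac1{b_k^p}\int_I\int_IK\Big(\frac{z-u}{b_k}\Big)\mu(du)\,\mu'(dz).$$
Constants now depend on $f,K,\beta,p$. We recall the Rademacher–Men'shov law: if $U_j$ are orthogonal and $\sum j^{-2}(\log j)^2EU_j^2<\infty$, then $n^{-1}\sum_{j\le n}U_j\to0$ almost surely.

THEOREM 2.1. *Let $K$ be a regular kernel.*

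(i) *If $\beta p<1$, then $\delta_n\to\|f\|^2$ almost surely for every continuous intensity $f$ and every sequence of pairwise independent copies.*

(ii) *If $\beta p\ge1$, then there is a sequence of three-wise independent copies with $f\equiv1$ for which $\delta_n$ does not converge to $1$ in probability.*

Proof. Let $\mathcal K_k$ be the integral operator on $I$ with kernel $b_k^{-p}K((z-u)/b_k)$. It is a contraction of $L_2(I)$.

(i) We have
$$B_k(X_k,X_j)=\langle\mathcal K_kf,f\rangle+M_j(\mathcal K_kf)+M_k(\mathcal K_k^*f)+B_k(M_k,M_j).$$
The first term tends to $\|f\|^2$. The second contributes to $\delta_n$ an average of orthogonal variables with bounded variances, and the third contributes a Cesàro mean of such averages. Both contributions tend to zero almost surely. It remains to prove that
$$V_n=\sum_{k<j\le n}\frac{B_k(M_k,M_j)}{j-1}=o(n)\quad\text{almost surely}.$$

For complex numbers $x_1,\ldots,x_{2^m}$ write $x(J)=\sum_{k\in J}x_k$ and $S(x)^2=\sum_J|x(J)|^2$, where $J$ runs over the dyadic subintervals of $\{1,\ldots,2^m\}$. Each pair $k<j$ is separated by the halves $J^-,J^+$ of exactly one such $J$. Hence
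$$\sum_{k<j\le n}x_ky_j=\sum_{|J|\ge2}x(J^-)\,y(J^+\cap[1,n]).$$
At most $m$ of the intervals $J^+$ are cut by $n$, and each cut piece is a disjoint union of at most $m$ dyadic intervals. So $\sum_J|y(J^+\cap[1,n])|^2\le(1+m^2)S(y)^2$, and
$$\max_{n\le2^m}\Big|\sum_{k<j\le n}x_ky_j\Big|\le(m+1)S(x)S(y). \tag{2.1}$$

With $e_t(u)=e^{2\pi it\cdot u}$, Fourier inversion gives
$$B_k(M_k,M_j)=\int\widehat K(b_kt)M_k(e_{-t})M_j(e_t)\,dt. \tag{2.2}$$
For each $t$ apply (2.1) to
$$x_k=\widehat K(b_kt)M_k(e_{-t}),\qquad y_j=\frac{M_j(e_t)}{j-1}\ \text{ for }j>2^{m-1},\qquad y_j=0\ \text{ otherwise}.$$
By pairwise independence and (1.1),
$$ES(x)^2\le Cm2^mK^*(b_{2^m}t)^2,\qquad ES(y)^2\le Cm2^{-m}.$$
Put $V_m^*=\max_{2^{m-1}<n\le2^m}|V_n-V_{2^{m-1}}|$. The Cauchy–Schwarz inequality and integration in $t$ yield
$$EV_m^*\le Cm^22^{m\beta p}.$$
Since $\beta p<1$, the series $\sum2^{-m}V_m^*$ converges almost surely. Thus $\sum_{i\le m}V_i^*=o(2^m)$, which proves (i).

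(ii) Suppose first that $1\le\beta p\le2$. Take independent copies $X_k^+,X_k^-$ with $f\equiv1$, and put $Y_k=(X_k^+-X_k^-)/2$. For each $N=1,3,9,\ldots$ define $N\times N$ matrices by
$$Z_{kj}=B_k(Y_k,Y_j),\qquad A_{kj}=\frac{Z_{kj}}{(3N-1)(j-1)},\qquad N<k\le2N<j\le3N.$$
Write $\|\cdot\|_{S_q}$ for the $\ell_q$-norm of the singular values. Choose measurably an orthogonal matrix $O$ with $\sum A_{kj}O_{kj}=\|A\|_{S_1}$.

Independently for each $N$, take a standard Gaussian vector $G\in\mathbb R^N$ and two independent fair signs $\zeta,\zeta'$. Let $\xi=\operatorname{sgn}G$ and $\xi'=\operatorname{sgn}(O^TG)$. Put $\sigma_k=\zeta\xi_k$ on $(N,2N]$ and $\sigma_j=\zeta'\xi_j'$ on $(2N,3N]$, and let $\sigma_1$ be an independent fair sign. Define $X_k=X_k^{\sigma_k}$.

Given all the $X_k^\pm$, the signs within any one of these intervals are independent and fair. If two or three distinct indices do not lie in one interval, then some interval contains exactly one of them. The common factor $\zeta$ or $\zeta'$ of that interval gives the product of the signs mean zero. Hence any three signs are conditionally independent and fair, and the $X_k$ are three-wise independent copies.

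As a function of the two signs belonging to $N$,
$$\delta_{3N}-1=c_0+c_1\zeta+c_2\zeta'+\zeta\zeta'\,\xi^TA\xi',$$
where $c_0,c_1,c_2$ do not involve $\zeta,\zeta'$. So $|\delta_{3N}-1|\ge|\xi^TA\xi'|$ for at least one of the four values of $(\zeta,\zeta')$.

The Taylor coefficients of $\arcsin t-t$ are non-negative and sum to $\pi/2-1$. By (A) and (B), conditionally on the $X_k^\pm$,
$$E\,\xi^TA\xi'=\frac2\pi\sum A_{kj}\arcsin O_{kj}\ge\frac2\pi\Big(2-\frac\pi2\Big)\|A\|_{S_1}\ge\frac14\|A\|_{S_1}.$$
For a unit vector $v$, both $v\cdot\xi$ and $v\cdot\xi'$ have fourth moment at most 3. The singular value decomposition then gives $E(\xi^TA\xi')^2\le3\|A\|_{S_1}^2$. By the Paley–Zygmund inequality, $|\xi^TA\xi'|\ge\|A\|_{S_1}/8$ with conditional probability at least $1/192$. Since $\|A\|_{S_1}\ge(3N)^{-2}\|Z\|_{S_1}$, it suffices to show that for large $N$
$$P(\|Z\|_{S_1}\ge cN^2)\ge c. \tag{2.3}$$

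Put $D=N^{\beta p}\ge N$. The squared Hilbert–Schmidt norm of $\mathcal K_k$ is of exact order $D$. For $Y$ distributed as the $Y_k$,
$$EY(g)^2=\tfrac12\|g\|^2,\qquad EY(g)^4=\tfrac34\|g\|^4+\tfrac18\int g^4.$$
The $L_q$-norms of $\mathcal K_kY$ and $\mathcal K_k^*Y$ are at most $CD^{1-1/q}|Y|(I)$. Consequently,
$$cD\le EZ_{kj}^2\le CD,\qquad E\|\mathcal K_kY\|^4+E\|\mathcal K_k^*Y\|^4\le CD^2,\qquad EZ_{kj}^4\le CD^3. \tag{2.4}$$

Let $k\ne k'$ and $j\ne j'$. Conditioning on the shared field, we see from (2.4) that $EZ_{kj}^2Z_{kj'}^2$ and $EZ_{kj}^2Z_{k'j}^2$ are at most $CD^2$. Moreover,
$$EZ_{kj}Z_{k'j}Z_{kj'}Z_{k'j'}=\tfrac1{16}\|\mathcal K_k^*\mathcal K_{k'}\|_{S_2}^2\le CD.$$
Summing over the indices gives $E\|Z\|_{S_2}^2\ge cN^2D$ and
$$E\|Z\|_{S_4}^4\le C(N^4D+N^3D^2+N^2D^3)\le CN^2D^3,$$
$$E\|Z\|_{S_2}^4\le CN^4D^2+N^2\max EZ_{kj}^4\le CN^4D^2. \tag{2.5}$$
The last inequality is the only place where $\beta p\le2$ is used.

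By the Paley–Zygmund and Markov inequalities, with probability bounded away from zero we have both $\|Z\|_{S_2}^2\ge cN^2D$ and $\|Z\|_{S_4}^4\le CN^2D^3$. Hölder's inequality gives $\|Z\|_{S_1}\ge\|Z\|_{S_2}^3/\|Z\|_{S_4}^2$, and (2.3) follows.

If $\beta p>2$, independent copies already provide an example. We have $B_k(X_k,X_j)\ge0$ and $EB_k(X_k,X_j)\le1$. For fixed $0<t<1$, the terms with $k\le tn$ contribute at most $Ct\log(e/t)$ to $E\delta_n$. All the other terms vanish, except on an event of probability at most $Cn^2(tn)^{-\beta p}$, which tends to zero. Hence $\delta_n\to0$ in probability. ∎

Remark 2.1. For four-wise independent copies the variables $U_j=V_j-V_{j-1}$ are orthogonal and $EU_j^2\le Cj^{\beta p-1}$. Różański's argument then gives strong consistency whenever $\beta p<2$. For $1\le\beta p<2$, therefore, four is the smallest order of independence that guarantees consistency of $\delta_n$.

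## 3. Estimation of the squared L₂-norm of a function observed in white noise

DEFINITION 3.1. Let $W$ be the Wiener measure on $I$, so that $(W(g))_{g\in L_2(I)}$ is a centred Gaussian family with covariance $\langle g,g'\rangle$. In this section $P_f$ is the law of the field
$$X(du)=f(u)\,du+W(du),$$
and $H=\{f:|f|_s\le L\}$. The $r$-wise independent copies of $X$ are defined as in Definition 1.1.

For $k\ne j$ the double stochastic integral $B_k(X_k,X_j)$ involves two independent fields, so $\delta_n$ is well defined under pairwise independence. We keep the inner summation over $k\le j-1$; the upper limit $n$ printed in Theorem 2.1 of Różański (1995) appears to be a misprint.

THEOREM 3.1. *Theorems 1.1, 1.2 and 2.1 hold for the field of Definition 3.1, with the same hypotheses and the same exponent $\gamma$.*

Proof. Section 1 used the model only through (1.1)–(1.3). Here $M=W$, so (1.1) holds. The likelihood ratio is $\Lambda_g=\exp(W(g)-\|g\|^2/2)$. It satisfies (1.3), since $W(g)/\|g\|$ is standard normal and $\|g\|\le\|g\|_\infty$. Formula (1.2) becomes $E_f\Lambda_g\Lambda_{g'}=\exp\langle g,g'\rangle$, so Lemma 1.2 holds with $t_i=\Delta/D$. The rest of Section 1 is unchanged.

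For Theorem 2.1(i) only (2.2) needs justification. The map $\phi\mapsto\iint\phi\,dW_k\,dW_j$ is an isometry on $L_2(I^2)$. The representation
$$b_k^{-p}K\Big(\frac{z-u}{b_k}\Big)=\int\widehat K(b_kt)e_{-t}(u)e_t(z)\,dt$$
is a Bochner integral in that space. Applying the isometry gives (2.2) almost surely.

In Theorem 2.1(ii) the fields $Y_k$ are now Gaussian, again with $EY(g)^2=\|g\|^2/2$. The first bound in (2.4) is unchanged. The second follows from the inequality $E\|V\|^4\le3(E\|V\|^2)^2$ for a centred Gaussian element $V$ of a Hilbert space. The third improves to
$$EZ_{kj}^4=\tfrac34E\|\mathcal K_kY_k\|^4\le CD^2.$$
Thus (2.5) holds without an upper bound on $\beta$, and the construction with signs works for every $\beta p\ge1$. ∎

Remark 3.1. Consider repeated measurements of a signal on $[0,1]$ with Hölder smoothness $1/4$. If every four repetitions are independent, its energy can be estimated at the rate $n^{-1/2}$ in probability. If only every three are known to be independent, the best rate that can be guaranteed is $n^{-1/3}$.
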